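\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\sloppy

\title{On the expressive power of clause learning\\ relative to unit resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bailleux showed that unit resolution on a fixed \textsc{cnf} formula under a partial assignment has the power of monotone circuits. He deduced that some polynomial time functions are beyond its reach, and asked about clause learning. We prove that this gap already separates unit resolution from clause learning, and that it is almost as large as possible. For every $\delta>0$ and infinitely many $N$, some partial monotone function of $N$ variables is computed by resolution refutations of polynomial length from one formula of polynomial size, while every formula computing it by unit resolution has size at least $2^{N^{1-\delta}}$. If quasipolynomial size and length are allowed, the lower bound becomes $2^{\Omega(N)}$. The constructions are probabilistic, and clause learning is taken in its usual idealized form, with favourably chosen decisions and restarts.
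\end{abstract}

\section{Introduction and motivations}

A \textsc{cnf} formula can be regarded as a program. Its input is a partial assignment, and a \textsc{sat} solver runs it. Bailleux \cite{Bailleux} studied the case where the solver only performs unit resolution. His main theorem says that such programs are polynomially equivalent to monotone circuits. Consequently, some monotone functions that are computable in polynomial time need formulae of exponential size.

That result compares unit resolution with arbitrary algorithms. It leaves open whether the missing power is available elsewhere in the solver, and Bailleux names clause learning as a technique to be examined. We address two questions. Can a learning solver compute functions that no small formula makes accessible to unit resolution? If so, how large can the gap be?

We consider functions defined on some of the assignments that set a subset of $N$ variables to true. Every monotone function of this kind can be computed by unit resolution in size $N2^N$, using one clause per accepted assignment. We prove that this trivial construction is close to optimal even for functions that are easy for clause learning.

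\begin{itemize}
\item For every $\delta>0$, there are functions computed by clause learning with size and time $N^{O_\delta(1)}$ for which unit resolution needs size $2^{N^{1-\delta}}$ (Theorem~\ref{main}).
\item There are functions computed by clause learning with size and time $2^{(\log N)^{O(1)}}$ for which unit resolution needs size $2^{\Omega(N)}$ (Theorem~\ref{quasi}).
\end{itemize}

The lower bounds hold for all formulae, with arbitrary auxiliary variables. The upper bounds are bounds on the length of resolution refutations, so they concern a solver whose decisions and restarts are well chosen.

Section~\ref{related} reviews earlier work. Section~\ref{selection} associates a function with a system of constraints and bounds its cost in both models. Section~\ref{power} constructs the systems and proves the separations. Section~\ref{synthesis} discusses what remains open.

\section{Related works \label{related}}

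Three lines of research bear on our results.

The first relates encodings to monotone circuits. The relation is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW} and to Bailleux \cite{Bailleux}, who also showed that the failed literal rule can be simulated by unit resolution. Lookahead of fixed depth and resolution of fixed width add no expressive power either, up to polynomials; see Gwynne and Kullmann \cite{GK}.

The second concerns the gap between monotone and general circuits. Tardos \cite{Tardos} made it exponential. An exponential bound for perfect matching, the example used in \cite{Bailleux}, was proved in \cite{CGRSS}. The largest published bound that we know for a polynomial time function is $2^{\Omega(\sqrt N)}$, by Sheshadri \cite{Sheshadri}. The upper bounds in these results use semidefinite programming, matching algorithms or linear algebra. They do not provide short resolution refutations.

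The third is proof complexity, which contains the closest predecessors. Atserias and Bonet \cite{AB} showed that resolution over conjunctions of two literals lacks monotone feasible interpolation. In our terms, this gives a superpolynomial separation. A separation $2^{N^{\varepsilon}}$, for a small fixed $\varepsilon>0$, follows by applying the lifting theorem of Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS} to the ordering principle, which has short refutations \cite{Stalmarck} but no narrow ones \cite{BG}.

Two losses keep that exponent small. The lifting gadget has polynomial size, and the ordering principle has cubically many constraints in terms of its width. Section~\ref{lower} removes the first loss for systems of linear degree. Section~\ref{sparse}, our main construction, removes the second by compressing the ordering principle while keeping its refutation short. Borrowed techniques are credited where they are used.

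\section{Selection functions \label{selection}}

\subsection{Definitions and terminology}

Logarithms are binary, and $[m]=\{1,\dots,m\}$. The size of a formula is its number of literal occurrences. A partial assignment $I$ is a consistent set of literals, and $\phi|_I$ is $\phi$ with these literals added as unit clauses. As in \cite{Bailleux}, a \emph{matching function} maps some set $D$ of partial assignments to $\{\texttt{yes},\texttt{no}\}$. It is \emph{monotone} if no \texttt{yes} instance is contained in a \texttt{no} instance.

\begin{definition}[propagator, learning propagator]
Let $f$ be a matching function and $\phi$ a \textsc{cnf} formula.
\begin{itemize}
\item $\phi$ is a \emph{propagator} for $f$ if, for $I\in D$, unit resolution refutes $\phi|_I$ exactly when $f(I)=\texttt{yes}$.
\item $\phi$ is a \emph{learning propagator of length $T$} for $f$ if $\phi|_I$ is satisfiable when $f(I)=\texttt{no}$, and has a resolution refutation with at most $T$ clauses when $f(I)=\texttt{yes}$.
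\end{itemize}
\end{definition}

Our propagators are the $\nu$-propagators of \cite{Bailleux}. The variant with an output variable reduces to them by adding a unit clause. The second notion is justified by a theorem of Pipatsrisawat and Darwiche \cite{PD}: a solver that learns and keeps asserting clauses, with suitable decisions and restarts, simulates resolution with polynomial overhead.

\begin{theorem}[\cite{BKNW,Bailleux}]\label{circuits}
Suppose that the assignments in $D$ contain only positive literals. If $f$ has a propagator of size $S$, then a monotone circuit with $S^{O(1)}$ binary gates computes $f(I)$ from the characteristic vector of $I\in D$.
\end{theorem}

A \emph{system} $\Gamma$ consists of variables over finite alphabets and of constraints. Each constraint $C$ is a relation on a set of variables, its \emph{scope}, and $\viol_C$ is the indicator function of its violation. Let $R$ be the algebra of rational-valued functions of the variables. Let $R_{\le j}$ be the span of the functions that depend on at most $j$ variables. For Boolean variables, these are the multilinear polynomials of degree at most $j$.

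\begin{definition}[$d$-consistency]
$\Gamma$ is \emph{$d$-consistent} if all scopes have size at most $d$ and there is a subspace $J\subseteq R_{\le d}$ such that $1\notin J$, every $\viol_C$ belongs to $J$, and
\[R_{\le d-j}\cdot(J\cap R_{\le j})\subseteq J\qquad(0\le j\le d).\]
\end{definition}

Thus $\Gamma$ has no polynomial calculus refutation of degree $d$. It may well be unsatisfiable.

The following standard construction uses the index gadget \cite{RM,GP}.

\begin{definition}[selection function]
Let $\Gamma$ be an unsatisfiable system on Boolean variables $z_1,\dots,z_n$, and let $m\ge2$. A \emph{selection} is an element $x\in[m]^n$, and a \emph{table} is an element $y\in\{0,1\}^{[n]\times[m]}$. There is an input variable $v_{C,a}$ for each constraint $C$, with scope $K\subseteq[n]$, and each $a\in[m]^K$. Put
\[I_x=\{v_{C,a}: x\text{ extends }a\},\qquad
I^y=\{v_{C,a}: (y_{i,a_i})_{i\in K}\text{ satisfies }C\}.\]
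The \emph{selection function} $f_{\Gamma,m}$ maps every $I_x$ to \texttt{yes} and every $I^y$ to \texttt{no}.
\end{definition}

Since $\Gamma$ is unsatisfiable, no $I_x$ is contained in an $I^y$. So $f_{\Gamma,m}$ is well defined and monotone.

\subsection{Computing with clause learning}

\begin{definition}[local formula]
A \textsc{cnf} formula $\psi$ is \emph{$\kappa$-local} over a system $\Gamma$ if the following holds. Each variable of $\psi$ stands for a Boolean function of a set of variables of $\Gamma$, its \emph{support}. Under this reading, each clause is either valid or implied by one constraint $C$. The supports of the variables in the clause, together with the scope of $C$ in the second case, cover at most $\kappa$ variables of $\Gamma$.
\end{definition}

\begin{lemma}\label{upper}
Let $\Gamma$ be Boolean. If a $\kappa$-local formula $\psi$ of size $S$ has a resolution refutation of length $T$, then $f_{\Gamma,m}$ has a learning propagator of size at most $2Sm^\kappa$ and length at most $T+2S$.
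\end{lemma}

\begin{proof}
For each variable $g$ of $\psi$, with support $K$, create variables $g_a$ for all $a\in[m]^K$. For each clause, covering a set $K'$, and each $a\in[m]^{K'}$, make a copy of the clause in which every variable is indexed by the appropriate restriction of $a$. If the clause relies on $C$, add the negation of the corresponding input variable of $C$. Let $\phi$ be the conjunction of all these copies.

Given a table $y$, let $g_a$ take the value of $g$ at $(y_{i,a_i})_{i\in K}$, and make exactly the inputs in $I^y$ true. This satisfies $\phi|_{I^y}$. Given a selection $x$, resolve the copies indexed by restrictions of $x$ with the units of $I_x$. This produces a renamed copy of $\psi$.
\end{proof}

\subsection{Computing with unit resolution \label{lower}}

The lower bound follows a dimension through a monotone circuit. The use of rank and dual polynomials comes from Razborov \cite{Razborov90} and Pitassi and Robere \cite{PR}; it is applied to individual gates in \cite{SheshadriLS}. Discarding a few selections and tables comes from \cite{GGKS}. The next two lemmas concern subspace designs in the sense of \cite{GX}. The first is proved by polymatroid sampling, as in \cite{CCV}.

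\begin{lemma}\label{tables}
Let $U$ be a space of functions on a set $Y\subseteq\{0,1\}^M$, each nonzero member of which is nonzero at $\eta2^M$ points or more. Let $c\in\{0,1\}$, and let $U^a$ consist of the members that vanish wherever $y_a=c$. If $2^{-\Delta}\dim U\le\eta$, then $\sum_{a=1}^M\dim U^a\le\Delta\dim U$.
\end{lemma}

\begin{proof}
Suppose not. Choose a nonzero subspace $E\subseteq U$ that maximizes $\theta=\sum_a\dim(E\cap U^a)/\dim E$. Then $\theta>\Delta$, and every subspace $F\subseteq E$ satisfies
\begin{equation}\label{gain}
\sum_a\bigl(\dim(E\cap U^a)-\dim(F\cap U^a)\bigr)\ge\theta(\dim E-\dim F).
\end{equation}
The term of index $a$ is the dimension gained by adding $E\cap U^a$ to $F$.

Choose each index independently with probability $p$. Let $F$ be the sum of the chosen spaces $E\cap U^a$, and let $g(p)$ be its expected codimension in $E$. An index already chosen has zero gain. Hence $-(1-p)g'(p)$ is the expectation of the left side of (\ref{gain}), which is at least $\theta g(p)$. Integrating gives $g(1/2)\le2^{-\theta}\dim E<\eta$.

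For a uniform $y\in\{0,1\}^M$, the indices with $y_a=c$ form such a sample with $p=1/2$. If $y\in Y$, all of $F$ vanishes at $y$. So a nonzero member of $E$ can be nonzero at $y$ only if $F\neq E$. This event has probability less than $\eta$, a contradiction.
\end{proof}

\begin{lemma}\label{selections}
Let $U_{i,a}$, for $i\in[n]$ and $a\in[m]$, be subspaces of a finite-dimensional space $U$, and let $\Lambda>0$. There is a subspace $E\subseteq U$ with $\dim E\le\sum_{i,a}\dim U_{i,a}/(n\Lambda)$ that contains $\bigcap_iU_{i,x_i}$ for all but at most $(e\Lambda)^n\dim U$ selections $x$.
\end{lemma}

\begin{proof}
Choose $E$ maximizing $\sum_{i,a}\dim(E\cap U_{i,a})-n\Lambda\dim E$. The maximum is nonnegative, which gives the bound on $\dim E$. Let $\bar U_{i,a}$ be the image of $U_{i,a}$ in $U/E$. For $E\subseteq F\subseteq U$ and $\bar F=F/E$, maximality gives
\[\sum_{i,a}\dim(\bar F\cap\bar U_{i,a})
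=\sum_{i,a}\bigl(\dim(F\cap U_{i,a})-\dim(E\cap U_{i,a})\bigr)\le n\Lambda\dim\bar F.\]
Thus every nonempty $K\subseteq[n]$ contains an $i$ with $\sum_a\dim(\bar F\cap\bar U_{i,a})\le(n\Lambda/|K|)\dim\bar F$. Intersecting along this coordinate first, induction on $|K|$ yields
\[\sum_{x\in[m]^K}\dim\Bigl(\bar F\cap\bigcap_{i\in K}\bar U_{i,x_i}\Bigr)\le\frac{(n\Lambda)^{|K|}}{|K|!}\dim\bar F.\]
Take $F=U$ and $K=[n]$. Each exceptional selection contributes at least one to the left side.
\end{proof}

\begin{theorem}\label{lifting}
For every $\gamma>0$ there is a constant $m$ with the following property. Let $\Gamma$ be an unsatisfiable $d$-consistent system on $n$ Boolean variables, with $d\ge\gamma n$ and scopes of size at most $d/2$. Then every monotone circuit for $f_{\Gamma,m}$ has more than $2^n$ binary gates, and every propagator for it has size $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
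By Theorem~\ref{circuits}, it suffices to treat circuits. Suppose that there is one with at most $2^n$ gates.

\emph{Dual polynomials.} Let $\langle p,q\rangle=\sum_z(-1)^{n-|z|}p(z)q(z)$, which is the coefficient of $z_1\cdots z_n$ in $pq$. This pairing on $R$ is nondegenerate. Degrees and a dimension count give $R_{\le j}^\perp=R_{\le n-j-1}$. Let $J$ witness consistency and put $W=J^\perp$. For $p\in W$ we have $z_ip\in(J\cap R_{\le d-1})^\perp=W+R_{\le n-d}$. Also, $\viol_C\cdot p$ is orthogonal to $R_{\le\lceil d/2\rceil}$. Therefore
\begin{equation}\label{dual}
z_iW\subseteq W+R_{\le n-d/2},\qquad \viol_C\cdot W\subseteq R_{\le n-d/2}.
\end{equation}
Since $1\notin J$, some $p^*\in W$ has degree $n$.

For $p\in R$, let $p[x]$ be the function $y\mapsto p(y_{1,x_1},\dots,y_{n,x_n})$. These functions span a space $\mathcal P$ of dimension $(m+1)^n$. Those with $p\in R_{\le n-d/2}$ span a space $L$ of dimension at most $\rho=2^nm^{n-d/2}$. For a node $t$ of the circuit, let $X_t$ be the set of $x$ such that $t$ is true on $I_x$. Let $\one_t$ be the indicator of the tables $y$ such that $t$ is false on $I^y$.

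\emph{Discarding tables.} Put $\eta=(4m+4)^{-n}$, and start with the set $Y$ of all tables. Suppose that, for some gate $t$, a member of $\one_t\mathcal P$ has a nonempty support in $Y$ of size less than $\eta2^{nm}$. Delete that support from $Y$, and repeat. Each deletion lowers the dimension of some $\one_t\mathcal P$ restricted to $Y$. So there are at most $(2m+2)^n$ deletions, and less than a $2^{-n}$ fraction of the tables is lost.

From now on, all functions are restricted to $Y$. Lemma~\ref{tables} applies to every subspace of $\one_t\mathcal P$, for every gate $t$, with $\Delta=2n\log(2m+2)$. Put $\Lambda=6\Delta/n$.

\emph{Following the circuit.} We maintain a set $X$ of selections, initially $[m]^n$, and write
\[U(t)=\sum_{x\in X\cap X_t}\one_t\,W[x].\]
We process the nodes in topological order and shrink $X$ to ensure $\dim U(t)\le\rho$. Shrinking $X$ preserves the earlier bounds. For an input, $U(t)\subseteq L$ by (\ref{dual}). For a constant, $U(t)=0$.

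Let $t$ be a gate with children $t_1,t_2$. For an \texttt{and} gate, $U(t)\subseteq U(t_1)+(1-\one_{t_1})U(t_2)$. For an \texttt{or} gate, $U(t)\subseteq\one_{t_2}U(t_1)+\one_{t_1}U(t_2)$. Hence $\dim U(t)\le2\rho$, and $U^+=U(t)+\one_tL$ has dimension at most $3\rho$.

Let $U_{i,a}$ be the part of the sum defining $U(t)$ in which $x_i=a$. By (\ref{dual}), both $y_{i,a}U_{i,a}$ and $(1-y_{i,a})U_{i,a}$ lie in $U^+$. The first vanishes where $y_{i,a}=0$, the second where $y_{i,a}=1$, and their sum contains $U_{i,a}$. Two applications of Lemma~\ref{tables} to $U^+$ give
\[\sum_{i,a}\dim U_{i,a}\le2\Delta\cdot3\rho=n\Lambda\rho.\]
For $x\in X\cap X_t$, the space $\one_tW[x]$ lies in $\bigcap_iU_{i,x_i}$. By Lemma~\ref{selections}, deleting at most $2\rho(e\Lambda)^n$ selections therefore brings $\dim U(t)$ down to at most $\rho$.

\emph{The output.} At the output, $X_t=[m]^n$ and $\one_t=1$. The polynomials $p^*[x]$ have distinct monomials of degree $n$, so they are linearly independent. They remain independent on $Y$, because a nonzero multilinear polynomial of degree at most $n$ is nonzero on at least a $2^{-n}$ fraction of the cube. Thus $|X|\le\rho$ at the end. Adding the deleted selections,
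\[m^n\le\rho+2^{n+1}\rho(e\Lambda)^n\le(12e\Lambda)^n\,m^{n-\gamma n/2}.\]
Since $\Lambda=12\log(2m+2)$, this is false for $m$ large enough in terms of $\gamma$.
\end{proof}

\subsection{Synthesis}

We now need a Boolean system with three properties. Its degree of consistency must be linear in its number $n$ of variables. An $O(\log n)$-local formula over it must have a short refutation. Finally, its selection function must have barely more than $n$ inputs. The last property governs the exponent in the separation.

\section{Expressive power of learning propagators \label{power}}

\subsection{A criterion for consistency}

We use the method of Alekhnovich and Razborov \cite{AR}, as developed by Galesi and Lauria \cite{GL} and by Mik\v sa and Nordstr\"om \cite{MN}. We prove the variant that we need.

\begin{definition}[system with options]
In a \emph{system with options}, each variable is attached to one or two \emph{sites}. The constraints are divided into a satisfiable set, the \emph{background}, and the \emph{demands}. A demand $C$ has a set of sites called its \emph{base} and a list of sets of sites called its \emph{options}. Their union $Z(C)$ contains all sites of the variables of $C$. We require:
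\begin{enumerate}
\item For each site, the variables attached to it can be overwritten by fixed values so that any assignment satisfying the background still does.
\item The same holds for the variables attached to the sites of any option of $C$, and the overwritten assignment then also satisfies $C$.
\end{enumerate}
An option is \emph{isolated} in a set $A$ of demands if it is listed by a member of $A$ and is disjoint from all other list entries and all bases of members of $A$. The system is \emph{$s$-expanding} if every $A$ with $|A|\le s$ has at least $|A|$ isolated options.
\end{definition}

\begin{lemma}\label{criterion}
Consider an $s$-expanding system with options in which $|Z(C)|\le\kappa$ for all demands. It is $d$-consistent for every positive integer $d\le s/(4\kappa+4)$ that bounds the sizes of the scopes.
\end{lemma}

\begin{proof}
Let $Z$ be a set of at most $s/2$ sites. Call a set $A$ of at most $s$ demands \emph{trapped} by $Z$ if all its isolated options meet $Z$. These options are disjoint, so $|A|\le|Z|$. The union of two trapped sets thus has size at most $s$, and it is again trapped. Hence there is a largest trapped set $\Cl(Z)$. It has size at most $|Z|$ and grows with $Z$.

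Distinguish one value in each alphabet. A \emph{monomial} is a product of indicators of undistinguished values of distinct variables. The monomials of degree at most $j$ form a basis of $R_{\le j}$. Order them by degree and then lexicographically. Let $\mathcal I_A$ be the ideal of functions vanishing on all assignments that satisfy the background and $A$. A monomial is \emph{standard} for $A$ if it is not congruent modulo $\mathcal I_A$ to a combination of smaller ones. Divisors of standard monomials are standard. Each $p$ is congruent to a unique combination $\nf_A(p)$ of standard monomials, of no larger degree.

For a monomial $t$ of degree at most $d$, with set of sites $Z_t$, put $\pi(t)=\nf_{\Cl(Z_t)}(t)$. Extend $\pi$ linearly to $R_{\le d}$. We claim that
\begin{equation}\label{stable}
\nf_A(t)=\pi(t)\qquad\text{if }\Cl(Z_t)\subseteq A\text{ and }|A|\le s.
\end{equation}
If $A\ne\Cl(Z_t)$, then some $C\in A$ has an isolated option avoiding $Z_t$. This $C$ is not in $\Cl(Z_t)$, since that set is trapped. Substitute the fixed values of the option into $t-\nf_A(t)$. The result is $t-p\in\mathcal I_{A\setminus\{C\}}$, where all monomials of $p$ are standard for $A$, hence also for $A\setminus\{C\}$. By uniqueness, $\nf_A(t)=p=\nf_{A\setminus\{C\}}(t)$. Induction proves (\ref{stable}).

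The same substitution argument, applied to a single site, shows that $\pi(t)$ only involves sites in $Z_t$ or in some $Z(C)$ with $C\in\Cl(Z_t)$.

Take $J=\ker\pi$. We have $\pi(1)=1$ because $\Cl(\emptyset)=\emptyset$. For a constraint $C$, apply (\ref{stable}) to the closure of the sites of its variables, with $C$ added if it is a demand. This gives $\pi(\viol_C)=0$.

Finally, let $t$ have degree less than $d$, and let $\xi$ be a monomial of degree one. Together, $\xi$, $t$ and $\pi(t)$ involve at most $2d(\kappa+1)\le s/2$ sites. If $A$ is the closure of these sites, then
\[\pi(\xi t)=\nf_A(\xi t)=\nf_A(\xi\pi(t))=\pi(\xi\pi(t)).\]
By linearity, $\xi\cdot(J\cap R_{\le d-1})\subseteq J$. Iterating gives the required closure property.
\end{proof}

\begin{lemma}\label{random}
For all positive integers $c,K,r$ there is a $q$ with the following property. Consider at most $b^K$ demands, each with a fixed base and $q$ random options, all of size at most $c$. Suppose that the options are independent and that each contains any given site with probability at most $b^{1-r}$. Then the demands are $b^{r-2}$-expanding with probability tending to one as $b\to\infty$.
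\end{lemma}

\begin{proof}
Fix $k\le b^{r-2}$ demands and reveal their options in turn. Each option meets a base or an earlier option with conditional probability at most $c(q+1)/b$. Such a collision spoils the new option and at most $c$ options that were still isolated. If fewer than $k$ options end up isolated, there were at least $qk/(2c+2)$ collisions. With $q=(2c+2)(K+1)$, the total failure probability is at most
\[\sum_{k\ge1}\Bigl(b^K2^q\bigl(c(q+1)/b\bigr)^{K+1}\Bigr)^k=o(1).\qedhere\]
\end{proof}

\subsection{A sparse system with a short refutation \label{sparse}}

The ordering principle says that a finite strict order has a minimal element. We shall express its negation for $b^r$ elements, which involves $b^{3r}$ triples, with only $O(b^{r+1})$ constraints.

The idea is as follows. An alleged injection into a smaller set, iterated as by Paris, Wilkie and Woods \cite{PWW}, gives every pair and every triple its own cell in a memory that is far too small. The cell of a triple reads the cells of the relevant pairs through a butterfly network. Resolution can follow these accesses and recover the ordering principle. On the other hand, random choices of cells and routes, in the spirit of \cite{Valiant}, prevent low degree reasoning from noticing the overload.

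\begin{theorem}\label{system}
Fix $r\ge4$, and let $b$ be a sufficiently large power of two. There is a $b^{r-3}$-consistent system $\Gamma$ with at most $b^{r+2}$ variables and at most $b^{r+2}$ constraints, alphabets of size $b^2$ and scopes of size at most three. Moreover, some $O_r(1)$-local formula over $\Gamma$ has size $b^{O_r(1)}$ and a resolution refutation of length $b^{O_r(1)}$.
\end{theorem}

The proof occupies the rest of this subsection. Constants may depend on $r$.

\subsubsection{The system}

Put $\Sigma=\{0,\dots,b-1\}$ and $\Omega=\Sigma^r$. There are levels $t=0,\dots,3r$, each with one \emph{cell} for every $j\in\Omega$. Each level $t<3r$ also has a \emph{hole} for every $h\in\Sigma^{r-1}$. Every cell of such a level lists $q$ independent uniformly random holes of that level, where $q$ is a constant fixed below. Every hole has a \emph{pointer} variable, whose value is \texttt{nil} or a cell that lists it. By the Chernoff bound, with probability $1-o(1)$ all pointers have at most $b^2$ values.

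A cell of level $t$ carries a \emph{record}. It contains an activity flag and a \emph{label} in $\Sigma^{r+t}$. From level $r$ on, it also contains a \emph{bit}. From level $2r$ on, it also contains a \emph{witness} and a \emph{route}, both in $\Omega$. Each flag, bit and digit is a separate variable.

There are also five networks. Each has a node $(t,j)$ for $0\le t\le r$ and $j\in\Omega$, carrying a record of the kind used at level $3r$. Nodes with $t\ge1$ have a \emph{switch} variable in $\Sigma$. The constraints are the following.

\begin{description}
\item[(G1)] Each cell of level $t<3r$ is pointed to by at least one hole in its list, and by at most one.
\item[(G2)] Cell $j$ of level $0$ is active and has label $j$. If hole $h$ of level $t$ points to \texttt{nil}, each cell $hi$ of level $t+1$, for $i\in\Sigma$, is inactive. If it points to $j$, then cell $hi$ inherits the fields of $j$, with $i$ appended to the label.
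\item[(G3)] In each network, node $(0,j)$ copies the record of cell $j$ of level $3r$. If node $(t,j)$ has switch $i$, it copies the record of node $(t-1,j')$, where $j'$ is $j$ with its $t$-th digit replaced by $i$.
\item[(G4)] Suppose that cell $j$ of level $3r$ is active, with label $aa'a''u$, route $u$ and witness $w$, where $a,a',a'',u,w\in\Omega$. Then the records at the five nodes $(r,j)$ are active, and their labels begin respectively with
\begin{equation}\label{pairs}
aa,\qquad wa,\qquad aa',\qquad a'a'',\qquad aa''.
\end{equation}
Their bits $c_1,\dots,c_5$ satisfy $c_1=0$, $c_2=1$ and $c_3\wedge c_4\Rightarrow c_5$.
\end{description}

Writing a separate constraint for each pointer or switch value, we get $O(b^{r+1})$ constraints. Each is a Boolean combination of $O(1)$ tests on at most two variables. Split it into constraints on at most three variables by introducing a variable for each test and each binary gate. For the first half of (G1), use a chain of \texttt{or} gates over the distinct holes in the list. Finally, enlarge every alphabet to size $b^2$, reading surplus values as a default value. This is $\Gamma$, and it has the stated size.

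For a word $\omega\in\Sigma^{r+t}$, define a cell $\pos(\omega)$ of level $t$ as follows. At level $0$, $\pos(\omega)=\omega$. Next, $\pos(\omega i)=hi$, where $h$ is the first hole in the list of $\pos(\omega)$ that points to it, or the first hole in that list if none does. So $\pos(\omega)$ depends on a fixed set of $O(1)$ pointers. It belongs to the set $\Pos(\omega)$ of at most $q^{3r}$ cells obtained by making arbitrary choices in the lists.

Under (G1) and (G2), $\pos(\omega)$ is the unique active cell with label $\omega$. Existence follows by walking forward from level $0$. For uniqueness, follow the pointers back from such a cell to level $0$, and use the second half of (G1). Each of these two walks involves $O(1)$ constraints.

\subsubsection{The refutation}

For $a,a'\in\Omega$, let $\xi_{aa'}$ be the bit of the cell $\pos(aa')$. It is a function of a fixed set of $O(1)$ variables. The formula $\psi$ has the variables $\xi_{aa'}$ and a variable $[v=\alpha]$ for every variable $v$ of $\Gamma$ and every value $\alpha$. Its clauses say that each $v$ has a value, exclude each violating tuple of each constraint, and give the value of each $\xi_{aa'}$ under each assignment to its support. This formula is $O(1)$-local and has size $b^{O(1)}$.

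Fix $\tau=aa'a''\in\Omega^3$, and consider the following decision tree on the variables of $\Gamma$. It reads the route $u$ and the witness $w$ at $\pos(\tau)$, and walks forward to $\pos(\tau u)$. From there it follows the switches of the five networks to five cells, and follows their pointers back to level $0$. It also queries all variables of the constraints involved in these walks, those of (G4) at $\pos(\tau u)$, and the supports of the five variables $\xi$ indexed by (\ref{pairs}).

The tree has constant depth, hence $b^{O(1)}$ leaves. At a leaf where no constraint is found violated, (G4) applies to $\pos(\tau u)$, and by uniqueness its five bits are these five variables $\xi$. Resolve upwards along the tree, using the clauses $\bigvee_\alpha[v=\alpha]$. In $b^{O(1)}$ steps this derives each of the following clauses, or a subclause:
\[\neg\xi_{aa},\qquad\bigvee_{w\in\Omega}\xi_{wa},\qquad\neg\xi_{aa'}\vee\neg\xi_{a'a''}\vee\xi_{aa''}.\]

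We finish with St\aa lmarck's refutation \cite{Stalmarck}. Identify $\Omega$ with $[b^r]$ and put $C_k(a)=\bigvee_{w\le k}\xi_{wa}$. We have $C_{b^r}(a)$ for all $a$. For $a<k$, the clauses $C_k(k)$ and $\neg\xi_{kk}$, together with transitivity, give $\neg\xi_{ka}\vee C_{k-1}(a)$. Resolving with $C_k(a)$ gives $C_{k-1}(a)$. In the end, $C_1(1)$ contradicts $\neg\xi_{11}$.

\subsubsection{An auxiliary system}

We define a system with options $\Gamma_0$. It is used only to prove that $\Gamma$ is consistent, so its size does not matter. It has three parts, on disjoint sets of sites.

\emph{Order.} The sites are the elements of $\Omega$. A Boolean variable attached to each pair of distinct elements says which of them precedes the other. The background forbids cyclic triangles. Each $a$ draws $q$ independent uniform \emph{candidates} from $\Omega\setminus\{a\}$, and demands that some candidate precede it. The base is $\{a\}$, and each candidate is a singleton option. A site is overwritten by making it precede all the others.

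\emph{Holes.} The sites are the holes. Each has an \emph{owner} variable, ranging over the cells of its level. Each cell of level $t<3r$ demands to own a hole in its list. The base is empty, and each list entry is a singleton option.

We fix $q$ so that Lemma~\ref{random} applies to both parts.

Before defining the third part, we record a mixing property of the lists. Fix a cell of level $2r$ and a sequence of $r$ list positions. Walk forward using these positions and the digits of a uniform $u\in\Omega$. Put $\lambda=(\log b)^2$. We claim that, with probability $1-o(1)$ over the lists, every such walk is at any given cell after $t\le r$ steps with probability at most $(\lambda/b)^t$.

Indeed, suppose that this holds for some $t<r$, and put $p=(\lambda/b)^t$. The lists used in the next step are independent of the earlier ones. The mass sent to a given hole is thus a sum of independent variables in $[0,p]$, with mean $b^{1-r}\le p$. It exceeds $\lambda p$ with probability at most $2^{-\lambda}$. The next digit divides this mass by $b$. A union bound over $b^{O(1)}$ events proves the claim. Fix lists and candidates that have all the properties obtained so far.

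\emph{Routes.} The sites are the network nodes with $t\ge1$. Each has an owner variable ranging over $\Omega^3$. In a network, the \emph{path} from $j$ to $j'$ consists of the nodes
\[(t,\;j_1\cdots j_t\,j'_{t+1}\cdots j'_r),\qquad1\le t\le r.\]
If the switch of its $t$-th node is $j'_t$ for every $t$, then (G3) makes node $(r,j)$ copy the record of cell $j'$.

Each $\tau=aa'a''$ draws $q'$ independent uniform pairs $(u,u')\in\Omega^2$. Each pair defines an option. This option consists of all paths, in all five networks, from a cell of $\Pos(\tau u)$ to a cell of $\Pos(\omega0^ru')$. Here $\omega$ ranges over the words (\ref{pairs}), and $w$ ranges over the candidates of $a$. The demand of $\tau$ is to own all nodes of one of its options. Its base is empty.

The options have size $O(1)$, independently of $q'$. For fixed list positions, the two ends of a path are independent, and each takes any given value with probability at most $\lambda^rb^{-r}$. So its $t$-th node takes any given value with probability at most
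\[(b^{r-t}\lambda^rb^{-r})(b^t\lambda^rb^{-r})=\lambda^{2r}b^{-r}.\]
For large $b$, an option therefore contains a given site with probability at most $b^{1-r}$. By Lemma~\ref{random}, we can fix a constant $q'$ and pairs $(u,u')$ for which this part is also $b^{r-2}$-expanding.

In the last two parts, an option is overwritten by giving its sites to the demand. The three parts use disjoint sites, so $\Gamma_0$ is $b^{r-2}$-expanding. By Lemma~\ref{criterion}, it is $d_0$-consistent for some $d_0=\Theta(b^{r-2})$.

\subsubsection{Consistency of the sparse system}

We map each assignment of $\Gamma_0$ to an assignment of $\Gamma$. Call this map $\sigma$. When a search for a first candidate or option fails, we use the first entry of the list.

\begin{itemize}
\item A hole points to its owner $j$ if it is the first hole in the list of $j$ that $j$ owns. Otherwise it points to \texttt{nil}.
\item Records of cells are filled in according to (G2), with default values below a \texttt{nil} pointer. At level $r$, the bit for label $aa'$ says whether $a$ precedes $a'$; it is $0$ when $a=a'$. At level $2r$, the witness for label $\tau=aa'a''$ is the first candidate that precedes $a$. The route is the component $u$ of the first option $(u,u')$ wholly owned by $\tau$.
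\item Consider a node $(t,j)$ of the $k$-th network, with owner $\tau$. Compute the witness and the option $(u,u')$ of $\tau$ as above. Let $\omega_k$ be the $k$-th word of (\ref{pairs}). The switch is the $t$-th digit of $\pos(\omega_k0^ru')$.
\item Records of nodes are filled in according to (G3). Test and gate variables take their intended values.
\end{itemize}

Each variable of $\Gamma$ is thereby computed by a decision tree of constant depth on the variables of $\Gamma_0$.

Constraints (G2), (G3) and the second half of (G1) always hold. The first half of (G1) follows from the demand of the cell. Now suppose that the hypothesis of (G4) holds at $j$, with label $\tau u$. Then $j=\pos(\tau u)$. If the demand of $\tau$ holds, then $\tau$ owns its chosen option $(u,u')$. This option contains the path from $j$ to $\pos(\omega_k0^ru')$ in network $k$, so the switches deliver the record of that cell. If the hole demands along the five forward walks hold, these records are active, have the required labels, and carry the order bits of the words $\omega_k$. These bits pass the test if the demand of $a$ holds and $a,a',a''$ do not form a cyclic triangle.

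Consequently, for each constraint $C$ of $\Gamma$, a decision tree of constant depth decides whether $C$ is violated and, if so, exhibits a violated constraint of $\Gamma_0$. Thus $\viol_C\circ\sigma$ is a sum of leaf indicators. Each of them depends on $O(1)$ variables and is a multiple of a violation indicator of $\Gamma_0$.

Let $J_0$ witness the consistency of $\Gamma_0$. We have shown that $\viol_C\circ\sigma\in J_0$. Composition with $\sigma$ preserves products and multiplies degrees by at most a constant. For large $b$, the space of all $g$ of degree at most $b^{r-3}$ with $g\circ\sigma\in J_0$ therefore witnesses the consistency of $\Gamma$. This proves Theorem~\ref{system}. \qed

\subsection{Boolean representations}

Theorem~\ref{lifting} needs Boolean variables and linear degree. We obtain both by substituting overlapping parities, following Razborov's hardness condensation \cite{Razborov16}. The treatment of characters is in the style of \cite{BGIP}.

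\begin{lemma}\label{condense}
Let $b\ge4$ be a power of two and $d\ge2000$. Put $\ell=12\log b$ and $n=2^{32}\ell d$. Let $\Gamma$ be $d$-consistent, with at most $b^5d$ variables, alphabets of size $b^2$ and scopes of size at most three. Each variable can be replaced by a function of $\ell$ out of $n$ Boolean variables so that the resulting system is $d'$-consistent, where $d'=\lfloor\ell d/200\rfloor\ge2^{-40}n$.
\end{lemma}

\begin{proof}
Identify each alphabet with $\mathbb F_2^{\ell/6}$. By the Gilbert--Varshamov bound, there is a binary linear code of this dimension, length $\ell$ and distance at least $\ell/4$. Divide $[n]$ into $\ell$ blocks of size $2^{32}d$. Let each variable choose one random coordinate in each block.

Among $k\le d$ fixed variables, the probability that at least $k\ell/16$ choices repeat an earlier choice is at most
\[2^{k\ell}\bigl(k/(2^{32}d)\bigr)^{k\ell/16}\le2^{-k\ell}(k/d)^k.\]
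There are at most $(eb^5d/k)^k$ sets of $k$ variables, and $\sum_{k\ge1}(eb^{-7})^k<1$. Fix choices for which none of these events occurs.

For a vector $\theta=(\theta_v)_v$ over the alphabet, let $\|\theta\|$ count its nonzero entries. Place the codeword of each $\theta_v$ on the coordinates chosen by $v$, and let $G\theta\in\mathbb F_2^n$ be the sum. Each repetition cancels at most two ones, so the Hamming weight satisfies
\begin{equation}\label{distance}
|G\theta|\ge\ell\|\theta\|/8\qquad\text{whenever }\|\theta\|\le d.
\end{equation}
We substitute $G^{\mathsf T}z$ for the variables of $\Gamma$. The $\pm1$ character $\zeta_\theta$ of the old variables becomes the character $\chi_{G\theta}$ of $z$. The degrees of $\zeta_\theta$ and $\chi_a$ are $\|\theta\|$ and $|a|$.

For $g=\sum_a\hat g(a)\chi_a$ of degree at most $d'$, define
\[g_a=\sum_{\|\theta\|\le d/2}\hat g(a+G\theta)\,\zeta_\theta.\]
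If $|a|\le2d'$, every $\theta$ occurring in $g_a$ has $|G\theta|\le3d'$, so $\|\theta\|\le d/8$ by (\ref{distance}). Let $J$ witness the consistency of $\Gamma$. Let $J'$ consist of the $g$ of degree at most $d'$ such that $g_a\in J$ for all $|a|\le d'$.

For $g\in J'$, we even have $g_a\in J$ for all $|a|\le2d'$. Indeed, if $\theta$ occurs in $g_a$, then $a'=a+G\theta$ has weight at most $d'$. By the bound $d/8$, translation by $\theta$ matches the terms of $g_a$ with those of $g_{a'}$. Hence $g_a=\zeta_\theta g_{a'}\in J$. Since $(\chi_cg)_a=g_{a+c}$, the space $J'$ has the required closure property.

For $g=1$, (\ref{distance}) gives $g_0=1$, so $1\notin J'$. Finally, let $g$ be the image of $\viol_C$. It has degree at most $3\ell\le d'$. If $|a|\le d'$ and $g_a\neq0$, then $a=G\theta$ with $\|\theta\|\le d/2+3$, and hence with $\|\theta\|\le d/8$. By (\ref{distance}) again, $g_a=\zeta_\theta\viol_C\in J$. So $g\in J'$.
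\end{proof}

\subsection{The separations}

\begin{theorem}\label{main}
For every $0<\delta<1$ there is a constant $c$ such that, for infinitely many $N$, some monotone matching function $f$ of $N$ variables has the following properties.
\begin{enumerate}
\item $f$ has a learning propagator of size and length at most $N^c$.
\item Every propagator, and every monotone circuit, for $f$ has size at least $2^{N^{1-\delta}}$.
\item $f$ extends to a monotone function on all partial assignments that has Boolean circuits of size at most $N^c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m$ be given by Theorem~\ref{lifting} for $\gamma=2^{-40}$. It is an absolute constant. Put $c_0=2+36\log m$, and choose $r\ge4$ with $(r-3)/(r+c_0)>1-\delta$. Take $\Gamma$ from Theorem~\ref{system}. Apply Lemma~\ref{condense} with $d=b^{r-3}$ to obtain a Boolean system $\Gamma'$, and let $f=f_{\Gamma',m}$. The scopes of $\Gamma'$ have size at most $3\ell\le d'/2$, and
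\[b\le N\le b^{r+2}m^{3\ell}=b^{r+c_0}.\]

The formula of Theorem~\ref{system} is $O_r(\log b)$-local over $\Gamma'$. Its refutation shows that $\Gamma'$ is unsatisfiable, and Lemma~\ref{upper} gives (1). Since $n\ge b^{r-3}$, Theorem~\ref{lifting} gives (2) for large $b$.

For (3), associate a linear program with an assignment $I$. For each variable of $\Gamma$, and each selection on the $\ell$ bits that it reads, the program has a probability distribution on the alphabet of that variable. For each $v_{C,a}\in I$, it asks for a distribution on the satisfying tuples of the constraint $C$ of $\Gamma$, with the marginals indexed by the restrictions of $a$. Answer \texttt{yes} when the program is infeasible. This answer is monotone in $I$, and it is computable in polynomial time from the description of $\Gamma$ and of the substitution.

For $I^y$, the point masses given by $y$ are feasible. For $I_x$, the chains of \texttt{or} gates in (G1) force every cell of level $0$ to receive pointer mass at least one. There are $b^r$ such cells, while the holes supply total mass at most $b^{r-1}$. So the program is infeasible.
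\end{proof}

If quasipolynomial bounds are acceptable, a simpler system gives a linear exponent.

\begin{theorem}\label{quasi}
For infinitely many $N$, some monotone matching function of $N$ variables has a learning propagator of size and length $2^{(\log N)^{O(1)}}$, while all its propagators have size $2^{\Omega(N)}$.
\end{theorem}

\begin{proof}
We use the standard existence of bipartite graphs of bounded degree, with $2k$ pigeons and $k$ holes, in which every set $A$ of at most $\varepsilon k$ pigeons has at least $|A|$ holes adjacent to exactly one member of $A$. Here $\varepsilon>0$ is a constant; random biregular graphs of sufficiently large constant degree have this property \cite{SS}.

Let $\Gamma$ have a Boolean variable for each of the $n=\Theta(k)$ edges, attached to its hole. The background forbids two chosen edges at one hole. Each pigeon demands a chosen edge, and its options are its neighbours. An option is overwritten by choosing that edge alone at the hole. By Lemma~\ref{criterion}, $\Gamma$ is $\Omega(n)$-consistent. Theorem~\ref{lifting} applies with a constant $m$, and $f_{\Gamma,m}$ has $N=\Theta(n)$ inputs. This gives the lower bound.

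Maciel, Pitassi and Woods \cite{MPW} proved that the pigeonhole clauses for $2k$ pigeons and $k$ holes have a refutation of quasipolynomial size in resolution over conjunctions of $(\log k)^{O(1)}$ literals. Set the variables of non-edges to false. Name each remaining conjunction by a new variable with its defining clauses. This gives an ordinary resolution refutation with polynomial overhead \cite{AB}. The formula refuted is $(\log k)^{O(1)}$-local over $\Gamma$, so Lemma~\ref{upper} gives the upper bound.
\end{proof}

The gain cannot be obtained by backtracking alone, which corresponds to tree-like resolution.

\begin{corollary}
Let $f$ be the function of Theorem~\ref{main}. Suppose that a formula of size $S\ge N$ is satisfiable under every \texttt{no} instance of $f$, and has a tree-like refutation of length at most $T$ under every \texttt{yes} instance. Then $\log S\cdot\log(ST)=\Omega(N^{1-\delta})$.
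\end{corollary}

\begin{proof}
Split the clauses into clauses of width at most three. The refutations remain tree-like and have length $O(ST)$. A tree-like refutation of length $T'$ of such a formula can be replaced by a refutation of width at most $3+\log T'$ \cite{BSW}. So the \texttt{yes} instances have refutations of width $w=O(\log(ST))$. There are $S^{O(w)}$ clauses of this width. Computing round by round which of them are derivable gives a monotone circuit for $f$ of size $S^{O(w)}$. Apply Theorem~\ref{main}.
\end{proof}

\section{Synthesis and perspectives \label{synthesis}}

The gap found in \cite{Bailleux} between polynomial time and unit resolution occurs inside the \textsc{sat} solver itself. A formula of polynomial size may let clause learning detect inconsistencies that unit resolution can detect only from a formula of size $2^{N^{1-\delta}}$. Clause learning thus differs sharply from failed literals and bounded width resolution, which can be compiled away at polynomial cost. Since size $N2^N$ always suffices, the exponent $1-\delta$ cannot be replaced by a constant above one, and the lower bound of Theorem~\ref{quasi} is optimal up to the constant in the exponent.

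Several questions remain. We do not obtain $2^{\Omega(N)}$ together with polynomial size and length: the degree of the polynomial in Theorem~\ref{main} grows as $\delta$ decreases. Our functions are partial, and we do not claim short refutations on all \texttt{yes} instances of their total extensions. Nor do we claim that a usual decision heuristic finds the refutations. Finally, we prove no lower bound for learning propagators. It would be valuable to know whether some monotone polynomial time function, such as unsolvability of linear equations, is hard for clause learning under every encoding.

\end{document}
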